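\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\EMDL}{\mathcal{EMDL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KT}{\mathcal{KT}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\idis}{\mathbin{\varovee}}
\newcommand{\dep}[1]{\mathord{=}(#1)}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Tp}{\mathrm{Tp}}
\newcommand{\bis}[1]{\rightleftarrows^{\Sigma}_{#1}}
\renewcommand{\labelenumi}{(\roman{enumi})}

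\title{The Expressive Power of Extended Modal Dependence Logic: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hella, Luosto, Sano and Virtema proved that extended modal dependence logic and
modal logic with intuitionistic disjunction are equally expressive. Over a finite
set of proposition symbols, both define exactly the nonempty classes of models
with teams that are downward closed and closed under team $k$-bisimulation for
some $k$. We give a short proof of these results. Its new ingredient is a one-line
recursion that constructs a defining formula in both logics at once, and replaces
the counting argument of earlier proofs. Besides this recursion we need only the
familiar disjunctive normal form, which we prove, and textbook facts on
bisimulation between single states.
\end{abstract}

\section{Introduction}

A single observation cannot show that one quantity determines another; this takes
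a set of observations. Team semantics, which originates with Hodges \cite{Hodges}
and underlies the dependence logic of V\"a\"an\"anen \cite{Va07}, therefore
evaluates formulas in sets. In modal logic these sets, called teams, consist of
states of a Kripke model \cite{Va08}.

Basic modal logic $\ML$ can only say that all states of a team have some property.
There are two well-studied ways of saying more. \emph{Extended modal dependence
logic} $\EMDL$ has atoms $\dep{\psi_1,\dots,\psi_n,\theta}$, which state that the
truth values of the modal formulas $\psi_i$ determine that of $\theta$ in the
team. The logic $\ML(\idis)$ has instead the \emph{intuitionistic disjunction}
$\idis$, which states that the whole team satisfies one of the two disjuncts.
Ebbing et al.\ \cite{EHMMVV} translated $\EMDL$ into $\ML(\idis)$ and asked
whether there is a translation back. Hella, Luosto, Sano and Virtema \cite{HLSV}
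showed that there is. They also showed that, for finitely many proposition
symbols, a nonempty class is definable in these logics just when it is downward
closed and closed under team $k$-bisimulation for some $k$. This extends
propositional results of Ciardelli \cite{Ci09} and Yang \cite{Ya14}.

The hard part is to define every such class with dependence atoms. One cannot
just rewrite each $\idis$, since this connective is not uniformly definable in
propositional dependence logic \cite{Ya17a}, even when the atoms may have complex
arguments \cite{Barbero}. The proofs known to us \cite{HLSV,Ya14,YV} rest on a
counting argument due to Huuskonen. It first constructs formulas saying that a
team realizes at most $m$ types. From these it obtains formulas saying that a team
does not realize all the types in a given set. Finally it conjoins the latter
formulas over all the sets that have to be excluded.

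In this paper we replace these three steps by the recursion
\[
  \varphi\;:=\;(\tau\lor\varphi_0)\land(\dep{\tau}\lor\varphi_1).
\]
Here $\tau$ describes one type of state, and $\varphi_0$ and $\varphi_1$ concern
the part of the team where $\tau$ is false. The first conjunct requires this part
to satisfy $\varphi_0$. The second requires it to satisfy $\varphi_1$ \emph{if
$\tau$ occurs in the team}. Thus a constancy atom can test for the presence of a
type, and the types can be removed one by one. As $\dep{\tau}$ means
$\tau\idis\lnot\tau$, the recursion also makes a separate construction for
$\ML(\idis)$ unnecessary. The underlying decomposition of a family of sets is
classical: it is the Shannon expansion \cite{Shannon} of a monotone Boolean
function, or the decomposition of a simplicial complex into deletion and link
\cite{PB}. What is new, to our knowledge, is that it can be carried out with
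constancy atoms in this way. Recursive reductions of individual dependence atoms
to constancy atoms are studied in \cite{HHV}.

For the other direction we use the disjunctive normal form. This is due to
Sevenster \cite{Sevenster} and to Lohmann and Vollmer \cite{LV}, and we present it
through resolutions, as is customary in inquisitive logic \cite{Ci16}. In
\cite{HLSV} the normal form appears as a consequence of the characterization.
Proving it first gives flatness, downward closure and bisimulation invariance
together, so that no back-and-forth argument for teams is needed. The whole proof
then consists of two inductions, Lemmas~\ref{res} and~\ref{key}. It also shows
that the two logics are equally expressive over infinite sets of proposition
symbols.

Finally, we note that the exponential lower bound of \cite{HLSV} for translations
from $\EMDL$ into $\ML(\idis)$ can be read off from the same normal form.

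\section{Background}

This section fixes the logics and the notion of definability, and states the facts
on ordinary bisimulation that will be used. Throughout, $\Phi$ is a nonempty set
of proposition symbols, finite or infinite.

\subsection{Modal logics with team semantics}

\begin{definition}
The formulas of $\ML(\Phi)$ are built from the literals $p$ and $\lnot p$, for
$p\in\Phi$, with $\land$, $\lor$, $\Diamond$ and $\Box$. In $\ML(\idis)(\Phi)$ the
binary connective $\idis$ may be used as well. In $\EMDL(\Phi)$ one may instead
use the atoms $\dep{\psi_1,\dots,\psi_n,\theta}$, where $n\ge0$ and
$\psi_1,\dots,\psi_n,\theta\in\ML(\Phi)$. We write $\cL(\Phi)$ for the language
that allows both.
\end{definition}

For $\alpha\in\ML(\Phi)$, we let $\lnot\alpha$ stand for the negation normal form
of its negation. We let $\bot$ stand for $p\land\lnot p$, with a fixed $p\in\Phi$.

Let $K=(W,R,V)$ be a Kripke model over $\Phi$. For $\alpha\in\ML(\Phi)$, the set
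of states at which $\alpha$ is true in the usual Kripke semantics is denoted by
$\ts{\alpha}$; the model will be clear from the context. A \emph{team} of $K$ is a
subset $T$ of $W$, and $R[T]$ is the set of all successors of states in $T$. We
write $T[R]S$ if $S\subseteq R[T]$ and each state of $T$ has a successor in $S$.

\begin{definition}
Satisfaction of $\cL(\Phi)$-formulas in teams is given by the clauses
\begin{align*}
K,T&\models p &&\Leftrightarrow\quad T\subseteq V(p),\\
K,T&\models\lnot p &&\Leftrightarrow\quad T\cap V(p)=\emptyset,\\
K,T&\models\varphi\land\psi &&\Leftrightarrow\quad
   K,T\models\varphi\text{ and }K,T\models\psi,\\
K,T&\models\varphi\lor\psi &&\Leftrightarrow\quad
   K,T_1\models\varphi\text{ and }K,T_2\models\psi
   \text{ for some split }T=T_1\cup T_2,\\
K,T&\models\varphi\idis\psi &&\Leftrightarrow\quad
   K,T\models\varphi\text{ or }K,T\models\psi,\\
K,T&\models\Diamond\varphi &&\Leftrightarrow\quad
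   K,S\models\varphi\text{ for some $S$ with }T[R]S,\\
K,T&\models\Box\varphi &&\Leftrightarrow\quad K,R[T]\models\varphi.
\end{align*}
The parts of a split may overlap or be empty. Moreover,
$K,T\models\dep{\psi_1,\dots,\psi_n,\theta}$ if, for all $w,v\in T$, the teams
$\{w\}$ and $\{v\}$ agree on $\theta$ whenever they agree on every $\psi_i$.
\end{definition}

An atom of the form $\dep{\theta}$ is called a \emph{constancy atom}.

\subsection{Definability and expressive power}

Let $\KT(\Phi)$ be the class of pairs $(K,T)$ of a Kripke model over $\Phi$ and
one of its teams. A formula $\varphi$ \emph{defines} the class
$\Vert\varphi\Vert$ of those pairs for which $K,T\models\varphi$. Formulas are
\emph{equivalent} if they define the same class, and logics are \emph{equally
expressive} if they define the same classes. A class $\cK\subseteq\KT(\Phi)$ is
\emph{downward closed} if $(K,S)\in\cK$ whenever $(K,T)\in\cK$ and $S\subseteq T$.

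\subsection{Bisimulation in Kripke semantics}

To cover infinite $\Phi$, we let bisimulation depend on a set
$\Sigma\subseteq\Phi$. When $\Phi$ is finite, the reader may take $\Sigma=\Phi$
everywhere.

\begin{definition}
For pointed models $(K,w)$ and $(K',w')$ over $\Phi$, we write
$K,w\bis{0}K',w'$ if $w$ and $w'$ agree on all symbols of $\Sigma$. We write
$K,w\bis{k+1}K',w'$ if, in addition, every successor of $w$ is $\bis{k}$-related
to a successor of $w'$, and vice versa. The equivalence relation $\bis{k}$ is
called \emph{$k$-bisimilarity over $\Sigma$}.
\end{definition}

The following textbook facts are the only results that we take from the
literature.

\begin{proposition}[{\cite[Section 2.3]{BRV}, \cite{GO}}]\label{hintikka}
Let $\Sigma\subseteq\Phi$ be finite and nonempty, and let $k\in\N$.
\begin{enumerate}
\item Pointed models related by $\bis{k}$ satisfy the same
$\ML(\Sigma)$-formulas of modal depth at most $k$.
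\item The relation $\bis{k}$ has finitely many classes, and each of them is
defined, in Kripke semantics, by an $\ML(\Sigma)$-formula.
\end{enumerate}
\end{proposition}

The formulas in (ii) are known as Hintikka formulas. For $k=0$ they are
conjunctions of literals. For $k+1$ they also specify, for each Hintikka formula
$\tau$ of level $k$, whether $\Diamond\tau$ is true.

\section{Definable classes and team bisimulation}

In this section we show that definable classes have the closure properties in
question. Both logics are handled at the same time by working in $\cL(\Phi)$.

\subsection{Bisimulation for teams}

\begin{definition}[\cite{HLSV}]
Pairs $(K,T),(K',T')\in\KT(\Phi)$ are \emph{team $k$-bisimilar over $\Sigma$} if
every state of $T$ is $\bis{k}$-related to a state of $T'$, and vice versa. A
class is \emph{closed under team $k$-bisimulation over $\Sigma$} if it contains
every pair that is so related to one of its members. We omit ``over $\Sigma$''
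when $\Sigma=\Phi$.
\end{definition}

Closure over some $\Sigma\subseteq\Phi$ implies closure over $\Phi$, because
states that are $k$-bisimilar over $\Phi$ are $k$-bisimilar over $\Sigma$.

\subsection{Resolutions}

\begin{definition}
Each $\varphi\in\cL(\Phi)$ has a finite nonempty set
$\Res(\varphi)\subseteq\ML(\Phi)$ of \emph{resolutions}:
\begin{align*}
\Res(\ell)&:=\{\ell\} &&\text{for literals }\ell,\\
\Res(\varphi\circ\psi)&:=\{\alpha\circ\beta\mid\alpha\in\Res(\varphi),\
   \beta\in\Res(\psi)\} &&\text{for }\circ\in\{\land,\lor\},\\
\Res(\triangle\varphi)&:=\{\triangle\alpha\mid\alpha\in\Res(\varphi)\}
   &&\text{for }\triangle\in\{\Diamond,\Box\},\\
\Res(\varphi\idis\psi)&:=\Res(\varphi)\cup\Res(\psi),\\
\Res(\dep{\psi_1,\dots,\psi_n,\theta})&:=
   \{\delta_f\mid f\colon\{0,1\}^n\to\{0,1\}\}.
\end{align*}
Here $\delta_f$ is a fixed Boolean combination of $\psi_1,\dots,\psi_n,\theta$, in
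negation normal form, saying that $f$ maps the truth values of
$\psi_1,\dots,\psi_n$ to the truth value of $\theta$.
\end{definition}

Observe that $\Res(\alpha)=\{\alpha\}$ for every $\alpha\in\ML(\Phi)$.

\begin{lemma}\label{res}
For all $\varphi\in\cL(\Phi)$ and $(K,T)\in\KT(\Phi)$,
\[
  K,T\models\varphi\quad\Leftrightarrow\quad
  T\subseteq\ts{\alpha}\text{ for some }\alpha\in\Res(\varphi).
\]
In particular, if $\alpha\in\ML(\Phi)$, then $K,T\models\alpha$ exactly when
$T\subseteq\ts{\alpha}$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. Literals and $\idis$ are immediate. For the other
connectives, the induction hypothesis reduces the claim to the equivalences
\begin{align*}
T&\subseteq\ts{\alpha\land\beta}&&\Leftrightarrow\quad
   T\subseteq\ts{\alpha}\text{ and }T\subseteq\ts{\beta},\\
T&\subseteq\ts{\alpha\lor\beta}&&\Leftrightarrow\quad
   T=T_1\cup T_2\text{ for some }T_1\subseteq\ts{\alpha},\ T_2\subseteq\ts{\beta},\\
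T&\subseteq\ts{\Diamond\alpha}&&\Leftrightarrow\quad
   T[R]S\text{ for some }S\subseteq\ts{\alpha},\\
T&\subseteq\ts{\Box\alpha}&&\Leftrightarrow\quad R[T]\subseteq\ts{\alpha}.
\end{align*}
These hold by Kripke semantics; from left to right, the witnesses are
$T_1=T\cap\ts{\alpha}$, $T_2=T\cap\ts{\beta}$ and $S=R[T]\cap\ts{\alpha}$.

For a dependence atom, the induction hypothesis shows that $\{w\}$ satisfies one
of its arguments just when that argument is true at $w$. So the atom holds in $T$
if and only if the tuples of truth values of $(\psi_1,\dots,\psi_n,\theta)$ that
occur in $T$ lie in the graph of some function $f$, that is,
$T\subseteq\ts{\delta_f}$ for some $f$.
\end{proof}

\begin{theorem}\label{necessary}
For every $\varphi\in\cL(\Phi)$, the class $\Vert\varphi\Vert$ is nonempty,
downward closed, and closed under team $k$-bisimulation over $\Sigma$ for some
$k\in\N$ and some finite nonempty $\Sigma\subseteq\Phi$.
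\end{theorem}

\begin{proof}
By Lemma~\ref{res}, the empty team satisfies $\varphi$, and $\Vert\varphi\Vert$ is
downward closed. Let $\Sigma$ be the set of symbols occurring in the resolutions
of $\varphi$, and let $k$ bound their modal depths. If a resolution is true
throughout $T$, then by Proposition~\ref{hintikka}(i) it is true throughout every
team that is team $k$-bisimilar to $T$ over $\Sigma$. The last claim now follows
from Lemma~\ref{res}.
\end{proof}

\section{Defining closed classes in $\EMDL$ and $\ML(\idis)$}

We now turn to the converse of Theorem~\ref{necessary}.

\begin{theorem}\label{sufficient}
Let $\Sigma\subseteq\Phi$ be finite and nonempty, and let $k\in\N$. Suppose that
$\cK\subseteq\KT(\Phi)$ is nonempty, downward closed, and closed under team
$k$-bisimulation over $\Sigma$. Then $\cK$ is definable both in $\EMDL$ and in
$\ML(\idis)$.
\end{theorem}

The proof needs one piece of notation and one lemma. By
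Proposition~\ref{hintikka}(ii), we can fix a finite set $\Theta$ that consists of
one defining formula for each class of $\bis{k}$. We call its members
\emph{types}. Every state satisfies exactly one type. For $(K,T)\in\KT(\Phi)$, let
\[
  \Tp(K,T):=\{\tau\in\Theta\mid T\cap\ts{\tau}\neq\emptyset\}.
\]

\begin{lemma}\label{key}
Let $\cF$ be a nonempty family of subsets of $\Theta$ that is closed under taking
subsets. There is an $\EMDL(\Phi)$-formula $\varphi_\cF$, whose only dependence
atoms are constancy atoms, such that for all $(K,T)\in\KT(\Phi)$
\[
  K,T\models\varphi_\cF\quad\Leftrightarrow\quad\Tp(K,T)\in\cF.
\]
\end{lemma}

\begin{proof}
We use induction on $|\cF|$. If $\cF=\{\emptyset\}$, take $\bot$. Otherwise choose
a type $\tau$ with $\{\tau\}\in\cF$, and put
\[
  \cF_0:=\{X\in\cF\mid\tau\notin X\},\qquad
  \cF_1:=\{X\in\cF_0\mid X\cup\{\tau\}\in\cF\}.
\]
Both families contain $\emptyset$, are closed under subsets, and are smaller than
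$\cF$. Let $\varphi_0$ and $\varphi_1$ be their formulas, and note that no team
satisfying either of them meets $\ts{\tau}$. Define
\[
  \varphi_\cF:=(\tau\lor\varphi_0)\land(\dep{\tau}\lor\varphi_1).
\]
Given $(K,T)$, let $S:=T\setminus\ts{\tau}$ and $X:=\Tp(K,S)$. The only split of
$T$ that can witness $\tau\lor\varphi_i$ is the one into $T\cap\ts{\tau}$ and $S$.
Hence, for $i\in\{0,1\}$,
\begin{equation}
  K,T\models\tau\lor\varphi_i\quad\Leftrightarrow\quad X\in\cF_i.\tag{$*$}
\end{equation}

Suppose first that $T$ does not meet $\ts{\tau}$, so that $\Tp(K,T)=X$. The split
$T=T\cup\emptyset$ makes the second conjunct of $\varphi_\cF$ true. By $(*)$, the
team satisfies $\varphi_\cF$ just when $X\in\cF_0$, that is, when $X\in\cF$.

Suppose next that there is a state $w\in T\cap\ts{\tau}$, so that
$\Tp(K,T)=X\cup\{\tau\}$. In a split witnessing $\dep{\tau}\lor\varphi_1$, the
state $w$ has to lie in the part for $\dep{\tau}$, and then $\tau$ is true
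throughout that part. Thus $T$ satisfies the second conjunct if and only if it
satisfies $\tau\lor\varphi_1$. By $(*)$ and $\cF_1\subseteq\cF_0$, the team
satisfies $\varphi_\cF$ just when $X\in\cF_1$, that is, when
$X\cup\{\tau\}\in\cF$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sufficient}]
Let $\cF:=\{\Tp(K,T)\mid(K,T)\in\cK\}$. Two pairs are team $k$-bisimilar over
$\Sigma$ exactly when they have the same set of types. Therefore $(K,T)\in\cK$ if
and only if $\Tp(K,T)\in\cF$. The family $\cF$ is nonempty because $\cK$ is. It is
closed under subsets because $\cK$ is downward closed and each
$X\subseteq\Tp(K,T)$ is the set of types of the subteam
$T\cap\bigcup_{\tau\in X}\ts{\tau}$. So the formula $\varphi_\cF$ of
Lemma~\ref{key} defines $\cK$ in $\EMDL$. Replacing each $\dep{\tau}$ by the
equivalent formula $\tau\idis\lnot\tau$ gives a definition in $\ML(\idis)$.
\end{proof}

Theorems~\ref{necessary} and~\ref{sufficient} together give the main results of
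\cite{HLSV} (Corollaries 3.6, 4.4 and 4.5 there).

\begin{corollary}\label{equal}
Over every nonempty $\Phi$, the logics $\EMDL$ and $\ML(\idis)$ are equally
expressive.
\end{corollary}

\begin{corollary}\label{char}
Let $\Phi$ be finite and nonempty. For a class $\cK\subseteq\KT(\Phi)$, the
following are equivalent:
\begin{enumerate}
\item $\cK$ is definable in $\EMDL$;
\item $\cK$ is definable in $\ML(\idis)$;
\item $\cK$ is nonempty, downward closed, and closed under team $k$-bisimulation
for some $k\in\N$.
\end{enumerate}
The same holds for infinite $\Phi$ if the closure in (iii) is required over some
finite nonempty $\Sigma\subseteq\Phi$.
\end{corollary}

\begin{remark}
The statements in \cite{HLSV} leave nonemptiness implicit, and finiteness of
$\Phi$ is assumed in Theorem~3.5 there but not repeated in the corollaries.
Neither condition can be dropped. The empty class has both closure properties, but
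every formula holds in the empty team. For infinite $\Phi$, the class of teams in
which all symbols are true at all states is downward closed and closed under team
$0$-bisimulation. By Theorem~\ref{necessary} it is not definable, as it is not
closed under team $k$-bisimulation over any finite $\Sigma$.
\end{remark}

\begin{example}
Let $\tau$ and $\sigma$ be distinct types, and let
$\cF=\{\emptyset,\{\tau\},\{\sigma\}\}$. Then $\cF_0=\{\emptyset,\{\sigma\}\}$ and
$\cF_1=\{\emptyset\}$, whose formulas are equivalent to $\sigma$ and $\bot$. So
$\varphi_\cF$ is equivalent to $(\tau\lor\sigma)\land\dep{\tau}$. This is the
expected way of saying $\tau\idis\sigma$ with a constancy atom.
\end{example}

\section{The size of translations}

Hella et al.\ \cite[Section 5]{HLSV} also proved a lower bound for translations
into $\ML(\idis)$, using a semantical invariant called upper dimension. With
Lemma~\ref{res} at hand, their argument becomes a count of resolutions.

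\begin{theorem}[\cite{HLSV}]
Let $p_1,\dots,p_n,q\in\Phi$ be distinct. If $\varphi\in\ML(\idis)(\Phi)$ is
equivalent to $\dep{p_1,\dots,p_n,q}$, then $\idis$ occurs at least $2^n$ times in
$\varphi$.
\end{theorem}

\begin{proof}
If $\idis$ occurs $d$ times in $\varphi$, then $|\Res(\varphi)|\le2^d$. This
follows by induction from the definition of $\Res$, since
$2^a+2^b\le2^{a+b+1}$.

Take a model whose states are the tuples in $\{0,1\}^{n+1}$, read as truth values
of $p_1,\dots,p_n,q$. The graph $T_f$ of any $f\colon\{0,1\}^n\to\{0,1\}$
satisfies $\varphi$, so $T_f\subseteq\ts{\alpha_f}$ for some
$\alpha_f\in\Res(\varphi)$. If $\alpha_f=\alpha_g$, then $T_f\cup T_g$ satisfies
$\varphi$ by Lemma~\ref{res}, which forces $f=g$. Hence $2^{2^n}\le2^d$.
\end{proof}

\section{Summary}

We reproved the theorem of Hella, Luosto, Sano and Virtema that $\EMDL$ and
$\ML(\idis)$ are equally expressive and that, over finitely many proposition
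symbols, they define the nonempty downward closed classes that are closed under
team $k$-bisimulation for some $k$. The closure properties come from an induction
on formulas, which produces resolutions. The defining formulas come from an
induction on families of sets of types, which removes one type at each step.

The second induction uses downward closure in the inclusion
$\cF_1\subseteq\cF_0$ and in the treatment of the empty team. It would be
interesting to know whether a similar recursion simplifies the characterizations
of team logics without downward closure, such as modal inclusion logic \cite{HS}.

\end{document}
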